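# Chaos in Blind Deconvolution via Mirror Descent with Coordinate-wise Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** PRIDA (Ravi, Mehta and Singh, 2018) treats total variation blind deconvolution with a mirror descent update in which each kernel entry has its own step size. Its convergence proof assumes equal step sizes, and its noise bound covers one iteration. We show how far these guarantees extend. For periodic convolution and a large square kernel, we construct open sets of images and starting points on which the following holds, for a fixed image step and every sufficiently small, non-summable schedule of kernel steps. The kernel never converges: it keeps moving by more than $1/2$ in $\ell_1$. Gaussian noise of level $\sigma$ first changes it by more than $1/4$ after a total step length of $\Theta(\log(1/\sigma))$, with probability tending to one as $\sigma\to0$. The construction also shows that the small-step limit of the method can approximate any diffeomorphism of a closed manifold as a return map. Our images are engineered, and our starting kernels do not include the uniform one.

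## 1 Introduction

Blind deconvolution asks for a sharp image and a blur kernel, given only their noisy convolution. A long line of methods alternates or combines two inexpensive operations: a descent step on a total variation objective, and a rescaling that makes the kernel sum to one. Much less is known about the long-run behavior of these methods than about their practical performance.

Ravi et al. (2018) proposed PRIDA in order to have both convergence and robustness. It differs from entropic mirror descent in giving each kernel entry a step size inversely proportional to that entry. They state that it converges almost surely to a local minimizer, and their proof begins by taking all step sizes equal. They also bound the effect of gradient noise on one iteration by the product of the noise level and the step size, up to a constant, and conclude that short steps are preferable.

Two extensions suggest themselves. With unequal steps, the method might still converge, perhaps to a minimizer of a different objective. And the one-step errors might simply add up, at least for typical noise, so that noise of level $\sigma$ is harmless up to a total step length of order $1/\sigma$.

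**Contribution.** We rule out both extensions with one example. It uses periodic convolution, a square kernel, and either isotropic or anisotropic total variation. On open sets of images and starting points, with a fixed image step and any sufficiently small kernel steps of infinite sum, we prove:

1. **Non-convergence.** The kernel oscillates forever by more than $1/2$ in $\ell_1$ (Theorem 6).
2. **A tight robustness horizon.** Gaussian noise of level $\sigma$ is tolerated for a total step length of $\Theta(\log(1/\sigma))$ and no longer (Theorem 7).

The same conclusions hold for the gradient-step scheme of Perrone and Favaro (2014), with periodic convolution and a fixed regularization weight (Corollary 9). Ravi et al. had pointed out that its convergence was unknown.

### 1.1 Prior Work

Total variation entered blind deconvolution through Chan and Wong (1998). The objective is known to favor the no-blur solution (Levin et al., 2009; Benichoux et al., 2013). Perrone and Favaro (2014) found that normalizing the kernel after an unconstrained update helps to escape this solution, and that the resulting method does not minimize the stated objective. That finding is the closest to ours, but it leaves open whether the method converges to something else. In neural modeling, Wiskott and Sejnowski (1998) observed that a growth rule and a normalization rule need not derive from a common objective.

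On the stability side, Attia and Koren (2021) proved exponential instability for accelerated gradient descent. Vansover-Hager et al. (2026) proved it for mirror descent, under worst-case perturbations of the starting point. To amplify a perturbation of size $\sigma$ to constant size, their entropic example needs a starting coordinate of size $O(\sigma)$. Their well-conditioned example is chosen as a function of the perturbation size, step size and horizon. Here one instance and one interior starting point serve for all noise levels, small step schedules and horizons, and the perturbation is random noise in the data.

Large steps are known to make descent methods chaotic (Palaiopanos et al., 2017; Liang and Montúfar, 2025). Our example persists as the kernel steps tend to zero. Andrade et al. (2021) approximate arbitrary flows by replicator dynamics, with a freely chosen payoff matrix. We have a single prescribed objective and design the image. We borrow from Tao (2017) the idea of realizing a flow through Nash's embedding theorem. The appendix adapts standard fast–slow and invariant cone arguments.

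## 2 The Blind Deconvolution Problem and PRIDA

Images are functions on $\mathbb Z_N^2$, and convolution is periodic. A kernel is a point of the probability simplex $\Delta$ indexed by $\{0,\dots,w\}^2$. Given an observation $b$, the objective is
$$\mathcal L_b(f,k)=\|f*k-b\|_2^2+\lambda\sum_{i\in\mathbb Z_N^2}\big|(D_1f_i,\,D_2f_i)\big|. \tag{1}$$
Here $D_1,D_2$ are forward differences. The norm on $\mathbb R^2$ is either $\ell_1$ or $\ell_2$, giving the classical anisotropic or isotropic total variation.

Write $g=\nabla_k\mathcal L_b(f^t,k^t)$. One iteration of PRIDA is
$$f^{t+1}=f^t-\eta\nabla_f\mathcal L_b(f^t,k^t),\qquad k_j^{t+1}\propto k_j^t e^{-\eta_j^tg_j},\qquad \eta_j^t=\min\Big\{\frac{\alpha_t\|k^t\|_\infty}{k_j^t\|g\|_\infty},\frac1L\Big\}, \tag{2}$$
where $\propto$ means division by the sum. The formula for $\eta^t_j$ is the step size bound in the convergence theorem of Ravi et al., taken with equality. We let $\alpha_t>0$ vary with $t$, and allow $L=0$, which removes the cap. The *total step length* is $S_T=\sum_{t<T}\alpha_t$.

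## 3 The Construction

*Roadmap.* When the kernel steps are small, the image stays nearly optimal for the current kernel, and the kernel follows a vector field. We first show that the observation can add an essentially arbitrary gradient to this field. We then show that the remaining part, which is not a gradient, suffices to produce arbitrary return maps.

**Removing the normalization.** Put $r_j=k_j/k_0$, where $0$ denotes the corner $(0,0)$, and write $|j|=j_1+j_2$. We will select $m$ diagonals $a_1,\dots,a_m$. An entry $j\ne0$ is *active* if $|j|$ is one of them, and *inactive* otherwise. Let $\mu_l$ be the number of entries on diagonal $a_l$, and set
$$y_l=\sum_{|j|=a_l}r_j,\qquad \bar r_j=r_j-y_l/\mu_l\quad(|j|=a_l),\qquad z=(r_j)_{j\text{ inactive}}.$$
Suppose that $k_0=\|k\|_\infty$, that $g_0=-\|g\|_\infty$, and that the cap binds neither at $0$ nor at $j$. Then (2) gives
$$r_j^{t+1}=r_j\exp\Big(\alpha_t\Big(\frac{g_j}{g_0r_j}-1\Big)\Big)=r_j+\alpha_t\Big(\frac{g_j}{g_0}-r_j\Big)+O(\alpha_t^2). \tag{3}$$
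If $g_j$ has a common value $g_{(l)}$ on diagonal $a_l$, then $\bar r$ decays, and $y$ follows the *kernel field*
$$V_l=\mu_l\,g_{(l)}/g_0-y_l.$$

**Which fields come from images?** Let $U=\{y\in(0,\infty)^m:\sum_l y_l<0.49\}$. For a multi-index $\beta$, put $c_\beta=(-1)^{|\beta|}|\beta|!/\beta!$. Define
$$B(y)=1+\sum_ly_l,\qquad q(y)=\sum_\beta c_\beta^2y^{2\beta}=\mathbb E\,\Big|1+\sum_l y_le^{\mathrm i\vartheta_l}\Big|^{-2}, \tag{4}$$
where the $\vartheta_l$ are independent uniform angles. The last equality is Parseval's identity.

**Lemma 1.** *Let $H,G$ be smooth functions on $\mathbb R^m$, and let $\epsilon>0$. There are $N,w,\lambda$, diagonals $a_l$, and images $b_\tau=b_0+\tau e$ and $f_\tau(y)$, with values in $(0,1)$ and smooth in $(y,\tau)\in\bar U\times[-1,1]$, with the following properties. For every kernel $k$ with $z=0$ and sums $y$, the objective $\mathcal L_{b_\tau}$ satisfies at $(f_\tau(y),k)$:*

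*(a) All forward differences of $f_\tau(y)$ are nonzero, with signs independent of $(y,\tau)$. Also $\nabla_f\mathcal L=0$ and $\frac15I\preceq\nabla_f^2\mathcal L\preceq\frac52I$.*

*(b) The value $g_j$ depends only on $|j|,y,\tau$. We have $g_0<0$, $|g_j|<|g_0|/2$ for $j\neq0$, and $g_j>0$ for inactive $j$.*

*(c) In the $C^1$ norm in $(y,\tau)$, the field $\sqrt w\,V$ is within $\epsilon$ of $B\nabla q-\nabla H-\tau\nabla G$, and a constant multiple of $|g_0|/B^2$ is within $\epsilon$ of $1$.*

**Proof.** By approximation in $C^2$, we may assume that $H,G$ are polynomials vanishing at $0$. We choose in turn a large integer $h\ge2$ bounding their degrees, a large even $w$, and a large $N$. Constants in $O(\cdot)$ do not depend on $w$ or $N$.

*Step 1: the image.* Set
$$a_l=w+2(h+1)^l,\qquad \mu_l=2w+1-a_l,\qquad M=w^{3/2},$$
and write $\mathbf a=(a_1,\dots,a_m)$. For large $w$,
$$|\beta|\le h\ \text{ and }\ \beta'\cdot\mathbf a=\beta\cdot\mathbf a\quad\Longrightarrow\quad\beta'=\beta. \tag{5}$$
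Indeed, comparing multiples of $w$ gives $|\beta'|=|\beta|$, and we then compare digits in base $h+1$. Consider the polynomial
$$\Pi_\tau(y)=1-\sum_l\frac{y_l^2}{2\mu_l}+\frac{H(y)+\tau G(y)}M.$$
Let $\mathcal J$ be the set of positive integers of the form $(\beta'-\beta)\cdot\mathbf a$ with $|\beta'|\le h$. Positivity forces $|\beta|\le h$, so $|\mathcal J|=O(1)$. Define a filter $(\gamma_a)_{a\geq0}$ as follows:

- For $|\beta|\le h$, let $c_\beta\gamma_{\beta\cdot\mathbf a}$ be the coefficient of $y^\beta$ in $\Pi_\tau$. Thus $\gamma_0=1$, and the other such entries are $O(1/w)$.
- For an inactive diagonal $a\in[1,2w]$, let $\gamma_a=-w^{-1/2}$ if $a\in\mathcal J$, and $\gamma_a=-w^{-5/4}$ otherwise.
- Let all remaining entries be zero.

The first two cases are disjoint, since $\beta\cdot\mathbf a>2w$ when $|\beta|\ge2$. Moreover, $\sum_{a\ge1}|\gamma_a|=O(w^{-1/4})$.

Let $N=2^\ell$, and let $\varsigma\in\{\pm1\}^{\mathbb Z_N}$ be a de Bruijn cycle, which contains each word of length $\ell$ exactly once. Its sum is zero, as are its autocorrelations at lags $1,\dots,\ell-1$. Put $\hat\varsigma_i=\sum_a\gamma_a\varsigma_{i+a}$ and $\lambda'=\lambda|(1,1)|$. Let $\mathsf b$ be the signal with mean $1/2$ and forward differences
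$$D\mathsf b=\tfrac12\lambda'M\hat\varsigma.$$
Our observation is the striped image $b_\tau(i_1,i_2)=\mathsf b(i_1+i_2)$, which is affine in $\tau$.

*Step 2: the optimal sharp image.* Let $K_a=\sum_{|j|=a}k_j$, and let $K$ also denote convolution by this sequence. On striped images with profile $\mathsf f$, (1) equals
$$N\big(\|K\mathsf f-\mathsf b\|_2^2+\lambda'\|D\mathsf f\|_1\big).$$
When $z=0$, we have $K_0=1/B$, and the convolution inverse of $K$ on $\mathbb Z$ is
$$\kappa_a=B\sum_{\beta\cdot\mathbf a=a}c_\beta y^\beta,\qquad \kappa_0=B,\qquad \sum_{a\ge1}|\kappa_a|\le\tfrac{49}{51}B. \tag{6}$$
Let $f_\tau(y)$ be the striped image with profile
$$\mathsf f=K^{-1}\mathsf b-\tfrac12\lambda'(K^\top K)^{-1}D^\top\varsigma.$$
By (6) and $\|\hat\varsigma-\varsigma\|_\infty=O(w^{-1/4})$, we have $\varsigma_i(D\mathsf f)_i\ge c\lambda M$ for large $w$, with $c>0$ absolute. So $D\mathsf f$ has signs $\varsigma$, and the one-dimensional gradient $2K^\top(K\mathsf f-\mathsf b)+\lambda'D^\top\varsigma$ vanishes. By translation invariance the full gradient is striped, so it vanishes too.

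The Fourier transform of $k$ has modulus in $[0.51/1.49,\,1]$. The Hessian of the regularizer is positive semidefinite and $O(1/M)$. This proves (a).

Both profiles differ from $1/2$ by a term proportional to $\lambda$. They therefore lie in $(0,1)$ if $\lambda$ is chosen last and small.

*Step 3: the kernel gradient.* Substituting $\mathsf f$ into the objective gives $\frac12N^2\lambda'^2(MP_N-Q_N)$, where
$$P_N=\frac1N\langle\varsigma,K^{-1}\hat\varsigma\rangle,\qquad Q_N=\frac1{2N}\|K^{-\top}D^\top\varsigma\|_2^2.$$
These formulas remain valid for nearby $K$. Since $\nabla_f\mathcal L=0$, differentiating in $K_{|j|}$ gives $g_j$.

As $N\to\infty$, the autocorrelation property gives
$$P_N\to P=\sum_a\gamma_a\kappa_a,\qquad Q_N\to Q=\tfrac12\sum_a(\kappa_a-\kappa_{a-1})^2.$$
These functions extend holomorphically to $\sum_{a\ge1}|K_a|<|K_0|$, where convergence is locally uniform. Hence all derivatives converge, and it suffices to verify (b) and (c) for $P,Q$.

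For $a\ge1$, we have $\partial_{K_a}Q=O(1)$ and
$$\partial_{K_a}P=-\sum_{a'}\gamma_{a+a'}(\kappa*\kappa)_{a'}=B^2\Big(-\gamma_a+2\sum_ly_l\gamma_{a+a_l}\Big)+O(1/w)\,\mathbf 1_{a\in\mathcal J}.$$
This is $O(w^{-1/2})$. If $a\notin\mathcal J$, then $a+a_l\notin\mathcal J$. Since $2\sum y_l\le0.98$, every inactive $a$, whether or not in $\mathcal J$, satisfies $\partial_{K_a}P\ge0.02\,w^{-5/4}$ for large $w$. Consequently $\partial_{K_a}(MP-Q)>0$ for inactive $a$.

On kernels with $z=0$, (5) gives $P=\Pi_\tau(y)/K_0$. As the $a_l$ are even, $Q=q_h(y)/K_0^2$, where
$$q_h(y)=\sum_{\beta\cdot\mathbf a=\beta'\cdot\mathbf a}c_\beta c_{\beta'}y^{\beta+\beta'}.$$
By (5), $|q_h-q|\le4^{-h}$ on the complex ball $\|y\|_1\le1/2$. Thus $q_h\to q$ in $C^2(\bar U)$, uniformly in $w$. Differentiating with $y_l=K_{a_l}/K_0$, we obtain
$$\partial_{K_0}(MP-Q)=-MB^2\big(1+O(1/w)\big),\qquad \partial_{K_{a_l}}(MP-Q)=B^2\big(M\partial_l\Pi_\tau-B\partial_lq_h\big).$$
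This completes (b). It also gives
$$V_l=\frac{\mu_l}M\big(B\partial_lq_h-\partial_lH-\tau\partial_lG\big)+O(1/w).$$
The errors are bounded in $C^1$, and $\sqrt w\,\mu_l/M\to1$, so (c) follows. ∎

**Could the method descend another objective?** The functions $P$ and $Q$ are homogeneous in $K$ of degrees $-1$ and $-2$. This mismatch produces the factor $B$ in $B\nabla q$, which is not a gradient. We will use its circulation around a small circle as a clock that drives a prescribed flow.

For a submanifold $\mathcal M\subset\mathbb R^m$, let $\pi$ be the nearest-point projection on a thin closed tube $\mathcal T$ around it, and let $\mathbf n(y)=y-\pi(y)$.

**Lemma 2.** *Let $(\mathcal M,\mathfrak g)$ be a closed Riemannian manifold, with a smooth map $\phi:\mathcal M\to\mathbb R/\mathbb Z$ whose gradient $X$ has unit length. Let $d_0,\epsilon_0>0$. For some $m$ there is an embedding $\mathcal M\subset\mathcal T\subset U$ such that, for every $\Lambda>0$, some smooth $H$ makes $Z=B\nabla q-\nabla H$ satisfy:*

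*(a) On $\mathcal M$, $Z=\rho X$, and $X$ is orthogonal in $\mathbb R^m$ to the level sets of $\phi$. The function $\rho>0$ does not depend on $\Lambda$, and $|X\rho|,\,|X(B^3\rho)|\le\epsilon_0\min\rho$.*

*(b) On $\mathcal T$, $(I-d\pi)Z=-\mathsf N(y)\mathbf n$ for a smooth matrix $\mathsf N$ with $\langle\mathsf Nv,v\rangle\ge\Lambda|v|^2$.*

*(c) On $\mathcal M$, $B\ge7/5$. Points $p,\tilde p$ at $\mathfrak g$-distance at least $d_0$ satisfy $\|p/B(p)-\tilde p/B(\tilde p)\|_1\ge0.53$.*

**Proof.** *Step 1: the clock.* In two variables, $q=1+y_1^2+y_2^2+O(|y|^4)$. So $dB\wedge dq\neq0$ at $(t,2t)$ for small $t>0$. By Green's theorem, there is an arbitrarily small circle $\Gamma:\mathbb R/\mathbb Z\to(0,0.01)^2$, of constant speed, with
$$\bar\mu:=-\oint_\Gamma q\,dB>0.$$

*Step 2: the embedding.* Let $\psi=(\psi_i)$ be a finite smooth partition of unity whose supports have diameter less than $d_0$. Choose $\Lambda_0$ so that $\Lambda_0\mathfrak g-\frac4{25}\sum d\psi_i^2$ is positive definite. By Nash (1956), every closed smooth Riemannian manifold embeds smoothly and isometrically in a Euclidean space. Let $F$ be such an embedding for this metric. Replacing it by $(F,-F)/\sqrt2$, we may assume that its coordinates sum to zero.

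For a large integer $R$, define
$$\iota=\Big(\Gamma\circ\phi,\ \underbrace{\tfrac2{5R}\psi+R^{-2},\ \dots,\ \tfrac2{5R}\psi+R^{-2}}_{R\text{ copies}},\ R^{-1/2}F+R^{-1/3}\Big),$$
where scalars are added to each coordinate. This is an embedding into $U$, and $B\circ\iota=\Gamma_1+\Gamma_2+\text{const}\geq 7/5$. The vectors $\psi$ at two points at distance at least $d_0$ have disjoint supports. Since $2\cdot0.4/1.49>0.53$, (c) holds for large $R$.

The induced metric is $|\Gamma'|^2d\phi^2+(\Lambda_0/R)\mathfrak g$. In this metric, the gradient of $\phi$ is $X/(|\Gamma'|^2+\Lambda_0/R)$.

*Step 3: the potential.* Choose a periodic function $h_0$ with $h_0'=-q(\Gamma)(\Gamma_1+\Gamma_2)'-\bar\mu$. On $\mathcal M$, put $H_0=Bq+h_0\circ\phi$. Then
$$B\,dq-dH_0=\mu\,d\phi,\qquad \mu=\bar\mu-\big(q\circ\iota-q\circ\Gamma\big)(\Gamma_1+\Gamma_2)'.$$
The expectation in (4) bounds the first two derivatives of $q$ in Euclidean operator norm, independently of $m$, because $\mathbb E|\sum v_le^{\mathrm i\vartheta_l}|^2=|v|^2$. As $R\to\infty$, the part of $\iota$ after its first two coordinates tends to zero in Euclidean norm, together with its derivative. Hence $\mu\to\bar\mu$ in $C^1$.

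Near $\mathcal T$, define
$$H(y)=H_0(\pi y)+\langle(B\nabla q)(\pi y),\mathbf n\rangle+\tfrac12\Lambda'|\mathbf n|^2,$$
and extend it to $\mathbb R^m$ by a cutoff. On $\mathcal M$, the second term cancels the normal part of $B\nabla q$. Therefore $Z=\rho X$ with $\rho=\mu/(|\Gamma'|^2+\Lambda_0/R)$. Taking the circle small and then $R$ large gives (a).

Finally, $(I-d\pi)Z$ vanishes on $\mathcal M$, so it is a smooth matrix times $\mathbf n$. The last term of $H$ contributes exactly $-\Lambda'\mathbf n$ to it. A large $\Lambda'$ gives (b). ∎

**Corollary 3.** *Let $\Psi$ be a smooth diffeomorphism of a closed manifold. There are instances of (1) whose kernel field $V$ has an attracting invariant manifold with return map conjugate to a diffeomorphism arbitrarily $C^1$-close to $\Psi$.*

**Proof.** Give the suspension of $\Psi$ a metric in which $\partial_\phi$ is a unit vector orthogonal to the fibers. Apply Lemma 2 with $\Lambda$ exceeding all tangential contraction rates, and then Lemma 1 with $G=0$. A compact, normally hyperbolic, attracting invariant manifold persists under $C^1$-small changes of the field, as a $C^1$-close manifold of the same kind (Fenichel, 1971). Its return map is then $C^1$-close to $\Psi$. ∎

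## 4 Non-convergence, Robustness, and More

We apply the construction to Arnold's cat map $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with eigenvalues $e^{\pm\chi}$ and eigencoordinates $v_\pm$. Let
$$\mathcal M=(\mathbb T^2\times\mathbb R)\big/\big((v,\phi+1)\sim(Av,\phi)\big),\qquad \omega_\pm=e^{\pm\chi\phi}dv_\pm,\qquad \mathfrak g=\omega_+^2+\omega_-^2+d\phi^2.$$
For two points of the universal cover, define
$$u_\pm=e^{\pm\chi\phi}(\tilde v_\pm-v_\pm),\qquad\theta=\tilde\phi-\phi. \tag{7}$$
By compactness there are $d_0,d_1\in(0,1/2)$ such that $|u_+|+|u_-|+|\theta|=d_1$ implies distance at least $d_0$ in $\mathcal M$. Apply Lemma 2 with this $d_0$, with $\epsilon_0=\chi/10$, and with $\Lambda=2$.

Fix a point $p_0$ on the closed orbit $\{v=0\}$. The field $e^{-\chi\phi}\partial_{v_+}$ is orthogonal to this orbit in $\mathbb R^m$. Along the orbit, it therefore equals the negative gradient $W$, in the induced metric, of some smooth function $G_0$ on $\mathcal M$. In particular, $\omega_+(W)=1$ on the orbit. Put $G=G_0\circ\pi$, extended by a cutoff.

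An *$\epsilon$-orbit* with parameter $\tau$ is a piecewise smooth curve in $\mathcal T$ satisfying
$$\dot y=Z(y)-\tau\nabla G(y)+\mathcal R(s),\qquad |\mathcal R|,\ |\tau|,\ |y(0)-p_0|\le\epsilon.$$
We write $\delta$ for the difference of a quantity between two orbits. Two $\epsilon$-orbits are *coupled* if they start at the same point and
$$|\delta\mathcal R(s)|\le\epsilon_1(s)E(s),\qquad E(s)=|\delta\tau|+\max_{s'\le s}|\delta y(s')|,$$
for a function $\epsilon_1\geq0$ with $\int_0^1\epsilon_1\le\epsilon$ and $\epsilon_1(s)\le\epsilon$ for $s\ge1$. Call $y,\tilde y$ *far* if $\|y/B(y)-\tilde y/B(\tilde y)\|_1>0.52$.

We need two intermediate results, both proved in the appendix.

**Lemma 4.** *There is $C$ such that the following holds for all small $\epsilon$.*

*(a) Every $\epsilon$-orbit stays within $C\epsilon$ of $\mathcal M$. If it is defined for all $s\geq0$, each of its points is far from a later one.*

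*(b) Two coupled $\epsilon$-orbits with $\delta\tau=\nu>0$, defined up to time $C\log(2/\nu)$, are far from each other at some time in that interval.*

Fix such an $\epsilon$, and take the instance from Lemma 1 with tolerance $\epsilon/2$. Let $k_*$ be the kernel with $y=p_0$, $\bar r=0$ and $z=0$.

**Lemma 5.** *Fix $\eta\in(0,1/2]$ and $L\ge0$. There is $C$ such that the following holds for all small $\zeta$. Run (2) with $\alpha_t\le\zeta$, on $b=b_\tau+b'$ with $|\tau|,\|b'\|_2\le\zeta$, from a point within $\zeta$ of $(f_0(p_0),k_*)$ whose kernel is strictly positive.*

*(a) The quantities $f^t-f_\tau(y^t)$, $\bar r^t$, $z^t$ and $y^{t+1}-y^t$ have norm at most $C\zeta$. The curve that linearly interpolates the points $y^t$ at times $S_t/\sqrt w$ is an $\epsilon$-orbit.*

*(b) Two runs that differ only in $\tau$ give coupled $\epsilon$-orbits.*

*(c) Two runs that differ only in $b'$ satisfy $\|\delta k^t\|_1\le Ce^{CS_t}\|\delta b'\|_2$.*

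**Theorem 6.** *For either total variation, there are $N,w$ and $\lambda>0$ with the following property. For every $\eta\in(0,1/2]$ and $L\ge0$, there are $\zeta,c>0$, a nonempty open set $\mathcal B\subset(0,1)^{N\times N}$ of observations, and a nonempty relatively open set $\mathcal S\subset(0,1)^{N\times N}\times\Delta$ of starting points, such that every run of (2) from $\mathcal S$, on $b\in\mathcal B$, with $\alpha_t\le\zeta$ and $\sum_t\alpha_t=\infty$, satisfies*
$$\sup_{t,t'\ge T}\|k^t-k^{t'}\|_1>\tfrac12\qquad\text{for every }T.$$
*Moreover, the first-order gap $\max_{k\in\Delta}\langle g,k^t-k\rangle$ is at least $c$ at every iteration.*

**Proof.** Let $\mathcal S$ be the interior of the set of starting points allowed in Lemma 5, and let $\mathcal B$ be a small ball around $b_0$.

*Step 1.* By Lemmas 5(a) and 4(a), the interpolated curve contains pairs of far points at arbitrarily late times. The sum of $k^t$ over diagonal $a_l$ is
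$$\frac{y_l^t}{B(y^t)+\|z^t\|_1}=\frac{y_l^t}{B(y^t)}+O(\zeta).$$
Summing over diagonals does not increase $\ell_1$ distance. So the iterates preceding two far points are at distance at least $0.52-O(\zeta)>1/2$.

*Step 2.* By continuity, the inequalities of Lemma 1(b) hold along the run. By Lemma 2(c), $1-k_0^t\ge1/4$. The gap is therefore
$$\sum_{j\ne0}k_j^t(g_j-g_0)\ge|g_0|/8,$$
which is bounded below by compactness. ∎

### 4.1 Robustness

We now compare runs with the same starting point and step schedule but different observations. Write
$$\operatorname{dist}_T(b,\tilde b)=\max_{t\le T}\|k^t(b)-k^t(\tilde b)\|_1.$$

*Plan of Attack.* A single bad perturbation would say little about random noise. We instead show that *any* two observations in $\mathcal B$ on a line parallel to $e$ are driven apart. On each such line, only an exponentially short interval can then follow the clean run.

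**Theorem 7.** *The sets in Theorem 6 can be chosen so that the following holds, with constants $c,C>0$ independent of the observation, starting point, schedule, horizon and noise level. For every $b\in\mathcal B$, every start in $\mathcal S$, every schedule $\alpha_t\le\zeta$, and every $T$:*

*(i) For all $\tilde b\in\mathcal B$, $\operatorname{dist}_T(b,\tilde b)\le Ce^{CS_T}\|\tilde b-b\|_2$.*

*(ii) If $b+\nu e\in\mathcal B$ and $|\nu|\ge2e^{-cS_T}$, then $\operatorname{dist}_T(b,b+\nu e)>1/2$.*

*(iii) For a standard Gaussian image $\xi$ and every $\sigma>0$,*
$$\Pr\big[\operatorname{dist}_T(b,b+\sigma\xi)\le\tfrac14\big]\le C\sigma+Ce^{-cS_T}/\sigma.$$

*In particular, suppose that $\sum_t\alpha_t=\infty$, and let $T_\sigma$ be the first iteration at which the clean and noisy kernels differ by more than $1/4$. Then $S_{T_\sigma}=\Theta(\log(1/\sigma))$ with probability tending to one as $\sigma\to0$.*

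**Proof.** Since $\nabla G\not\equiv0$, Lemma 1(c) gives $e\neq0$. Let $\mathcal B'$ be the ball concentric with $\mathcal B$ of twice its radius. Choose it with diameter at most $\zeta\min\{1,\|e\|_2\}$. We prove (i) and (ii) on $\mathcal B'$.

Part (i) is Lemma 5(c). For (ii), exchange the two observations if necessary so that $\nu>0$. Take $b'=b-b_0$ and parameters $0$ and $\nu$. By Lemmas 5(b) and 4(b), the two curves become far within total step length $C\sqrt w\log(2/\nu)$. As in Theorem 6, the preceding kernels then differ by more than $1/2$.

For (iii), Markov's inequality gives $\Pr[b+\sigma\xi\notin\mathcal B']\le C\sigma$. Condition on the component of $\xi$ orthogonal to $e$. Consider the values of its remaining coordinate for which $b+\sigma\xi\in\mathcal B'$ and $\operatorname{dist}_T(b,b+\sigma\xi)\le1/4$. Any two of them give runs that stay within $1/2$ of each other. By (ii), these values lie in an interval of length at most $2\|e\|_2e^{-cS_T}/\sigma$. The Gaussian density is bounded, so (iii) follows.

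For the last statement, (i) excludes separation while $e^{CS_T}\le\sigma^{-1/2}$, and (iii) forces it once $e^{-cS_T}\le\sigma^2$. Each holds with probability tending to one. ∎

**Remark 8.** *What do short steps buy?* With constant $\alpha_t=\alpha$, the runs stay close for $\Theta(\alpha^{-1}\log(1/\sigma))$ iterations. Shorter steps delay the separation only in proportion to how much they slow the method. In particular, no bound of the form $\sigma e^{o(S_T)}$ holds on $\mathcal B$, even with constant probability over the noise.

### 4.2 Implementation Variants

**Step sizes and clipping.** By Lemma 1(a), all our runs lie in a compact convex set on which the objective is smooth, and this set can be fixed before $\eta$ and $L$. We may thus take $L$ to bound the Hessian there, and $\eta$ small enough to meet the step size conditions of Ravi et al. Their implementation also clips the factors $e^{-\eta_jg_j}$ at $1000$. In our runs these factors are at most $e^{O(\zeta)}$, so the clip never acts.

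**Additive updates.** The gradient-step scheme of Perrone and Favaro (2014) replaces the kernel update in (2) by
$$k^{t+1}\propto\max\{k^t-\alpha_t\nabla_k\mathcal L_b(f^{t+1},k^t),\,0\}. \tag{8}$$

**Corollary 9.** *Theorems 6 and 7 also hold for (8), applied to the periodic objective (1) with fixed $\lambda$.*

The proof is in Appendix C.

## 5 Conclusion

With coordinate-wise steps, PRIDA can fail to converge on open sets of images and starting points, however small its non-summable kernel steps are. On the same sets, it tolerates Gaussian noise for a total step length of exactly logarithmic order.

These are worst-case statements about one resolution level. We have not estimated the size of the example, and we make no claim about natural images, the uniform starting kernel, or mirror descent with equal step sizes. Whether the uniform start can lead to the same behavior remains open.

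## Appendix

### A Details of Lemma 4

Constants here depend only on the embedding, $H$ and $G$.

*The normal part.* Write $y=p+\mathbf n$ with $p=\pi(y)$. Since $\nabla G$ is tangent to $\mathcal M$ along $\mathcal M$, the vector $(I-d\pi)\nabla G$ is a smooth matrix times $\mathbf n$. Lemma 2(b) then gives
$$\tfrac d{ds}|\mathbf n|\le-|\mathbf n|+C\epsilon,$$
so $|\mathbf n|\le C\epsilon$. For coupled orbits, put $\epsilon_2=\epsilon+\epsilon_1$. Subtracting the two equations gives
$$\tfrac d{ds}|\delta\mathbf n|\le-|\delta\mathbf n|+C\epsilon_2E.$$
As $\delta\mathbf n(0)=0$ and $E$ is nondecreasing, $|\delta\mathbf n|\le C\epsilon E$. Consequently
$$\dot p=\rho X+\tau W+\mathcal R',\qquad|\mathcal R'|\le C\epsilon,\qquad|\delta\mathcal R'|\le C\epsilon_2E. \tag{9}$$

Set $a=\chi\min\rho/10$. For small $\epsilon$, (9) gives $\chi\dot\phi\ge9a$. Two points whose clocks differ by $1/2$ are at $\mathfrak g$-distance at least $1/2>d_0$. Lemma 2(c) now proves part (a).

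*The tangential part.* Lift both curves $p$ from their common starting point, and use the coordinates (7). Let
$$\hat E(s)=\nu+\max_{s'\le s}(|u_+|+|u_-|+|\theta|).$$
We work until $|u_+|+|u_-|+|\theta|$ first equals $d_1$. At that time the orbits are far, by Lemma 2(c). The bound on $\delta\mathbf n$ gives $E\le C\hat E$.

Differentiating (7) yields
$$\dot u_\pm=\pm\chi\dot\phi\,u_\pm+e^{\mp\chi\theta}\omega_\pm(\dot{\tilde p})-\omega_\pm(\dot p).$$
We insert (9), and use $\omega_\pm(X)=0$ and $|X\rho|\le a$, to obtain
$$\dot u_\pm=\pm\chi\dot\phi\,u_\pm+\nu\,\omega_\pm(W(p))+O(\epsilon_2\hat E), \tag{10}$$
$$|\dot\theta|\le a|\theta|+C(|u_+|+|u_-|+\nu)+C\epsilon_2\hat E. \tag{11}$$

*The initial displacement.* Let $\Omega=\max|\omega_+(W)|$ and $s_1=\max\{1,2\Omega/a\}$. On $[0,s_1]$, Gronwall's inequality gives $\hat E\le C_1\nu<d_1$. It also shows that $p$ stays within $O(\epsilon)$ of the closed orbit, where $\omega_+(W)=1$. Variation of constants in (10) then gives $u_+(s_1)\ge\nu s_1/2$ for small $\epsilon$. Thus, at time $s_1$,
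$$\nu\Omega\le au_+,\qquad \nu\le2u_+,\qquad \hat E\le2C_1u_+.$$

*Growth.* Let $C_2>2C_1$, and suppose that $\hat E\le C_2u_+$ on an interval starting at $s_1$. If $\epsilon C_2$ is small, (10) gives $\dot u_+\ge2au_+$ there; in particular, the first two inequalities above persist. Integrating the equation for $u_-$ gives $|u_-|\le Cu_+$. By (11),
$$|\theta(s)|\le C_1\nu e^{a(s-s_1)}+C\int_{s_1}^se^{a(s-s')}u_+(s')\,ds'\le Cu_+(s).$$
Hence $\hat E\le C_3u_+$, with $C_3$ independent of $C_2$.

Choose $C_2>\max\{2C_1,C_3\}$, and then $\epsilon$ small. By continuity, the assumed inequality never fails. Therefore $u_+\ge\frac\nu2e^{2a(s-s_1)}$ until the threshold $d_1$ is reached, which proves (b). ∎

### B Details of Lemma 5

Constants here may depend on the instance, $\eta$ and $L$, but not on $\zeta$ or the schedule. Put $x=f-f_\tau(y)$. The *state* is $(x,y,\bar r,z,\tau,b')$.

*The recursions.* Suppose that $y\in\mathcal T$ and that $x,\bar r,z,b'$ are $O(\zeta)$. The objective is then smooth, and the inequalities of Lemma 1(b) hold with a uniform margin. The corner entry of $k$ is its largest, and active entries are bounded below. So (3) applies to the active entries for small $\zeta$. Lemma 1 gives
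$$\begin{aligned}
x^{t+1}&=\mathsf A\,x^t+R_1,\\
\bar r^{t+1}&=(1-\alpha_t)\bar r^t+\alpha_tR_2,\\
y^{t+1}&=y^t+\alpha_t\big(V(y^t,\tau)+R_3\big).
\end{aligned} \tag{12}$$
Here $\mathsf A,R_1,R_2,R_3$ are smooth in the state and $\alpha_t$. The matrix $\mathsf A$ is $I$ minus $\eta$ times an averaged Hessian, so $\|\mathsf A\|\le\varrho:=1-\eta/6<1$. The term $R_1$ vanishes when $(z,b',\alpha_t)=0$, and $R_2,R_3$ vanish when $(x,z,b',\alpha_t)=0$.

An inactive entry obeys
$$z_j^{t+1}=e^{-\alpha_t}\Phi(z_j^t),\qquad\Phi(z)=z\exp\Big(-\min\Big\{\frac{\alpha_tg_j}{z|g_0|},\frac{g_j}L\Big\}\Big). \tag{13}$$

*Part (a).* Since $g_j>0$ in (13), each $z_j$ decreases and remains $O(\zeta)$. The first two lines of (12) then give $x,\bar r=O(\zeta)$. By the third line and Lemma 1(c), the interpolated curve is an $\epsilon$-orbit. By Lemma 4(a), it stays a fixed distance from the boundary of $\mathcal T$. Each step has size $O(\zeta)$, so these conclusions hold for all $t$ by induction.

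*Differences of inactive entries.* For two runs, let $E_t^*$ be the largest norm of the difference of their states up to time $t$. For fixed $g$, the function $\Phi$ is 1-Lipschitz, because it is the maximum of functions of the form $ze^{-c/z}$ and $ze^{-c'}$.

Replacing one run's gradient by the other's multiplies the exponent in $\Phi$ by a positive factor $\gamma=1+O(E_t^*)$. By concavity of $1-e^{-u}$,
$$|e^{-\gamma u}-e^{-u}|\le|\gamma-1|(1-e^{-u})\qquad(u\ge0).$$
It follows that
$$|\delta z_j^{t+1}|\le|\delta z_j^t|+CE_t^*\,(z_j^t-z_j^{t+1}).$$
The decrements telescope, so
$$|\delta z^t|\le C\zeta E_t^*. \tag{14}$$

*Differences of images.* Suppose that a smooth function vanishes when a group of variables vanishes, and that those variables are $O(\zeta)$. Its difference between the two runs is then at most a constant times the difference of those variables, plus $C\zeta E_t^*$. Apply this to the first line of (12). With (14) and $|\delta x^0|\le C|\delta\tau|$, we get
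$$|\delta x^t|\le C\big(\varrho^t|\delta\tau|+|\delta b'|+\zeta E_t^*\big). \tag{15}$$

*Part (b).* Now $\delta b'=0$, so
$$|\delta R_2|+|\delta R_3|\le C(\varrho^t+\zeta)E_t^*.$$
Since $\sum_t\alpha_t\varrho^t\le C\zeta$, the second line of (12) gives $|\delta\bar r^t|\le C\zeta E_t^*$. Together with (14) and (15), this yields $E_t^*\le CE(S_t/\sqrt w)$ for small $\zeta$.

On the $t$-th segment, the error $\mathcal R$ has three parts. The first is $\sqrt wR_3$. The second comes from evaluating $V$ at $y^t$ rather than at the interpolated point; it is smooth and vanishes when $\alpha_t=0$. The third is the approximation error in Lemma 1(c). We may therefore take
$$\epsilon_1=\epsilon/2+C\zeta+C\varrho^t.$$
The last term has total integral $O(\zeta)$. At times $s\ge1$ it is at most $C\varrho^{1/\zeta}$. The orbits are thus coupled for small $\zeta$.

*Part (c).* Now $\delta\tau=0$. By (14) and (15),
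$$E_t^*\le C\Big(|\delta b'|+\max_{t'\le t}\big(|\delta y^{t'}|+|\delta\bar r^{t'}|\big)\Big).$$
By (12), the expression in parentheses grows by at most $C\alpha_tE_t^*$ in one iteration. Hence $E_t^*\le Ce^{CS_t}|\delta b'|$. ∎

### C Details of Corollary 9

The image $f^{t+1}$ is a smooth function of the state and equals $f_\tau(y)$ when $(x,z,b')=0$. Evaluating $g$ there therefore preserves the vanishing properties used in Appendix B. In ratio coordinates, (8) reads
$$r_j^{t+1}=\frac{\max\{r_j-\alpha_tg_j/k_0,\,0\}}{1+\alpha_t|g_0|/k_0}.$$

On active entries, this is the expansion in (3) with its first-order term multiplied by $|g_0|/k_0>0$. So $\bar r$ still contracts. By Lemma 1(c), used with a smaller tolerance, the kernel field approximates $B^3(Z-\tau\nabla G)$ after a constant rescaling of time.

Appendix A applies to this field with $B^3\rho$, $B^3W$ and $B^3\mathsf N$ in place of $\rho$, $W$ and $\mathsf N$. Indeed, $B\ge1$, Lemma 2(a) bounds $X(B^3\rho)$, and the initial displacement only needs $\omega_+(B^3W)\ge1$ on the closed orbit.

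On inactive entries, the numerator is 1-Lipschitz in $z_j$. Its decrement $\min\{z_j,\alpha_tg_j/k_0\}$ is concave and nondecreasing in $g_j/k_0$ and vanishes at zero, so the concavity estimate applies. The change in the denominator contributes $O(\alpha_tz_j^tE_t^*)$, which is at most $CE_t^*(z_j^t-z_j^{t+1})$. Thus (14) holds again, and the remaining arguments are unchanged. ∎

## References

- G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021. arXiv:2103.03405.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- A. Benichoux, E. Vincent and R. Gribonval. A fundamental pitfall in blind deconvolution with sparse and shift-invariant priors. ICASSP, 2013.
- T. F. Chan and C.-K. Wong. Total variation blind deconvolution. IEEE Transactions on Image Processing, 1998.
- N. Fenichel. Persistence and smoothness of invariant manifolds for flows. Indiana University Mathematics Journal, 1971.
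- A. Levin, Y. Weiss, F. Durand and W. T. Freeman. Understanding and evaluating blind deconvolution algorithms. CVPR, 2009.
- S. Liang and G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.
- J. Nash. The imbedding problem for Riemannian manifolds. Annals of Mathematics, 1956.
- G. Palaiopanos, I. Panageas and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. NeurIPS, 2017.
- D. Perrone and P. Favaro. Total variation blind deconvolution: the devil is in the details. CVPR, 2014. Extended version: arXiv:1412.0251.
- S. N. Ravi, R. Mehta and V. Singh. Robust blind deconvolution via mirror descent. arXiv:1803.08137, 2018.
- T. Tao. On the universality of potential well dynamics. arXiv:1707.02389, 2017.
- S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
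- L. Wiskott and T. Sejnowski. Constrained optimization for neural map formation: a unifying framework for weight growth and normalization. Neural Computation, 1998.
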